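# Quartic M-convex and L-convex Functions

Claude

*Autonomous unpublished manuscript*

**Keywords:** discrete convex analysis, M-matrix, laminar family, polynomial

**Abstract**

Murota and Shioura characterized the quadratic L$^\natural$-convex and M$^\natural$-convex functions by means of diagonally dominant symmetric M-matrices and their inverses. We extend their characterization to all polynomials of degree at most five on the whole space $\mathbf R^n$. Such a polynomial is L$^\natural$-convex exactly when it is a sum of univariate convex polynomials in the variables and their differences. It is M$^\natural$-convex exactly when it is a quadratic function plus positive multiples of shifted fourth powers, indexed by a laminar family of modules of the coefficient matrix, and at most $n-1$ associated matrices define quadratic M$^\natural$-convex functions. In particular, every M$^\natural$-convex quartic form is laminar convex. M$^\natural$-convexity of a quartic can be tested in polynomial time if there are no cubic terms, and is co-NP-hard to test in general. We also determine both classes over $\mathbf Z^n$ up to degree five. The degree bound is best possible: in every even degree $d\ge6$, each of the two classes over $\mathbf R^n$ contains an open set of forms and is co-NP-hard to recognize.

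**Contents**

1. Introduction
2. Results
3. L-convex and M-convex Forms of Higher Degree
4. Quartic L-convex and M-convex Functions over the Integer Lattice
5. Proofs

## 1 Introduction

A polynomial $f:\mathbf R^n\to\mathbf R$ of degree at most four is a sum of homogeneous parts,
$$f=f_4+f_3+f_2+f_1+f_0 .$$
When $f_4=f_3=0$, convexity is a property of one matrix. In general it is a property of infinitely many Hessian matrices, and it is NP-hard to decide even for $f=f_4$ [1]. We show that the combinatorial axioms of discrete convex analysis leave very little freedom for $f_4$ and $f_3$.

These axioms are due to Murota (see [10]). L-convexity is defined by submodularity and M-convexity by an exchange property, and L$^\natural$-convexity and M$^\natural$-convexity are the variants obtained by eliminating one variable. Murota–Shioura [11] settled the quadratic case. For a symmetric matrix $B$, the function $\frac12p^{\mathrm T}Bp$ is L$^\natural$-convex if and only if
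$$b_{ij}\le0\quad(i\ne j),\qquad \sum_jb_{ij}\ge0\quad(\forall i).\tag{1.1}$$
Their main theorem [11, Theorem 2.14] says that, for a nonsingular symmetric $A$, the function $\frac12x^{\mathrm T}Ax$ is M$^\natural$-convex if and only if $A^{-1}$ satisfies (1.1). They also found that fewer quadratic functions are M$^\natural$-convex over $\mathbf Z^n$ than over $\mathbf R^n$.

Hirai–Murota [6] later showed that the quadratic M$^\natural$-convex forms over $\mathbf Z^n$ are the laminar ones. The conjugacy between L-convexity and M-convexity was extended to closed proper convex functions in [12], and a related duality holds in Banach lattices [7]. There are also pointwise criteria in terms of Hessian matrices, in real variables [3] and in integer variables [6, 8]. These impose one condition at every point, and do not say which polynomials meet them all. To our knowledge, no explicit description has been given beyond degree two.

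We give one up to degree five. Write $x(S)=\sum_{i\in S}x_i$. Our main result, Theorem 2.5, shows that an M$^\natural$-convex polynomial of degree at most five on $\mathbf R^n$ has the form
$$f(x)=\frac12x^{\mathrm T}Ax+\sum_{S\in\mathcal T}c_S\,(x(S)-s_S)^4+\ell(x),\qquad c_S>0,\tag{1.2}$$
where $\ell$ is affine and $\mathcal T$ is a laminar family of modules of $A$. It also determines which functions of this form are M$^\natural$-convex. When $f$ has no cubic terms, the remaining condition is just the M$^\natural$-convexity of $\frac12x^{\mathrm T}Ax$. The quadratic theory of [11], on which our proofs build, is the case $\mathcal T=\emptyset$.

Thus the gap between $\mathbf R^n$ and $\mathbf Z^n$ closes for quartic forms. For example,
$$x_1^d+x_2^d+x_3^d+(x_1+x_2+x_3)^d+\varepsilon\{(x_1+x_2)^d+(x_2+x_3)^d\}$$
is M$^\natural$-convex on $\mathbf R^3$ for all small $\varepsilon>0$ if $d=2$, and for no $\varepsilon>0$ if $d=4$. Four is the only even degree with such rigidity: in degree two and in every even degree $d\ge6$, both classes contain open sets of forms. All our statements concern polynomials on the whole of $\mathbf R^n$ or $\mathbf Z^n$.

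Section 2 states the results over $\mathbf R^n$ up to degree five, and their proofs are in Section 5. Section 3 deals with higher degrees, and Section 4 with the integer lattice.

## 2 Results

### 2.1 Definitions and Notation

Let $n\ge2$, $N=\{1,\dots,n\}$ and $V=\{0\}\cup N$. We write $\chi_S$ for the characteristic vector of $S$, and $e_{ij}=\chi_i-\chi_j\in\mathbf R^V$. The sets $\operatorname{supp}^+(z)$ and $\operatorname{supp}^-(z)$ consist of the indices of the positive and the negative components of $z$. For $W\subseteq V$ put
$$H_W=\{z\in\mathbf R^V\mid z(V)=0,\ z_i=0\ (i\notin W)\},\qquad H=H_V .$$
A family of nonempty subsets of $N$ is *laminar* if any two members are disjoint or nested. A *form* is a homogeneous polynomial. In statements on complexity, polynomials are given by their rational coefficients.

A polynomial $g$ on $\mathbf R^n$ is *L$^\natural$-convex* if $\widehat g(p)=g(p_1-p_0,\dots,p_n-p_0)$ is submodular on $\mathbf R^V$. The function $\widehat g$ is then *L-convex*.

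For M-convexity we identify $\mathbf R^n$ with $H$ by setting $x_0=-x(N)$. A polynomial $f$ is *M$^\natural$-convex* on $\mathbf R^n$, or equivalently *M-convex* on $H$, if it has the following property.

> **(M-EXC)** For $x,y\in H$ and $i\in\operatorname{supp}^+(x-y)$, there is $j\in\operatorname{supp}^-(x-y)$ such that $f(x)+f(y)\ge f(x-\alpha e_{ij})+f(y+\alpha e_{ij})$ for all sufficiently small $\alpha>0$.

We write $D_z$ for the derivative along $z\in H$ and put $D_{ij}=D_{e_{ij}}$, so that $\partial_if=D_{i0}f$. The *Hessian form* of $f$ at $x$ is $Q_x(z)=D_z^2f(x)$.

The symmetric bilinear form of a quadratic form $Q$ is denoted by $Q(\cdot,\cdot)$. A symmetric $n\times n$ matrix $A$ is identified with the form $A(z)=\sum_{i,j\in N}a_{ij}z_iz_j$ on $H$. As in [11], $\overline{\mathcal M}^\natural$ is the class of matrices whose forms are M-convex. We use the following facts on other finite index sets as well as on $V$.

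**Proposition 2.1** ([11, Theorems 2.7, 2.14, 2.23 and Proposition 2.16]). *Let $Q$ be a quadratic form on $H$.*

(i) *$Q$ is M-convex if and only if*
$$\max_{j\in\operatorname{supp}^-(z)}Q(e_{ij},z)\ge0\qquad(z\in H,\ i\in\operatorname{supp}^+(z)).\tag{2.1}$$
*In this case $Q$ is positive semidefinite.*

(ii) *Suppose that $Q$ is positive definite. Define its dual matrix $B\in\mathbf R^{V\times V}$ by $Bp\in H$ and $Q(Bp,w)=p^{\mathrm T}w$ for all $p\in\mathbf R^V$ and $w\in H$. Then $Q$ is M-convex if and only if $b_{ij}\le0$ for all distinct $i,j\in V$.*

The dual matrix is symmetric and positive semidefinite, and its kernel is spanned by $\mathbf 1=\chi_V$. The Legendre–Fenchel conjugate of $\frac12Q$ is $\frac12p^{\mathrm T}Bp$.

By (2.1), M-convexity of quadratic forms is preserved under limits and under addition of a *nonnegative diagonal form* $\sum_{i\in V}t_iz_i^2$, where $t_i\ge0$. Moreover, (2.1) remains valid when $z\ne0$ and $z_i=0$: apply it to $z+\varepsilon e_{ij}$ with $j\in\operatorname{supp}^-(z)$ and let $\varepsilon\downarrow0$. In particular, an M-convex form satisfies
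$$Q(e_{ik},e_{jk})\ge0\qquad(i,j,k\in V).\tag{2.2}$$

The next fact is a matrix version of the tree-metric theorem [2]; see [6].

**Proposition 2.2.** *A symmetric matrix $M$ satisfies*
$$m_{ij}\ge0,\qquad m_{ij}\ge\min\{m_{ik},m_{jk}\}\qquad(i,j,k\in N)\tag{2.3}$$
*if and only if $M=\sum_{S\in\mathcal T}c_S\chi_S\chi_S^{\mathrm T}$ with $\mathcal T$ laminar and all $c_S>0$. This representation is unique.*

The members of $\mathcal T$ are the classes of the partial equivalence relations $m_{ij}\ge\theta$, $\theta>0$. The coefficient $c_S$ is the length of the interval of those $\theta$ for which $S$ is a class. Such matrices belong to $\overline{\mathcal M}^\natural$ by [6] and [11, Proposition 4.9].

We also need the Hessian criterion. It is known (cf. [3]), and we include a short proof.

**Proposition 2.3.** *A polynomial $f$ is M$^\natural$-convex on $\mathbf R^n$ if and only if $Q_x$ is M-convex for every $x$.*

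### 2.2 Quartic L-convex/L$^\natural$-convex Functions

Condition (1.1) says that $p^{\mathrm T}Bp$ is a nonnegative combination of the squares $p_i^2$ and $(p_i-p_j)^2$. This pairwise structure persists up to degree five.

**Theorem 2.4.** *A polynomial $g$ of degree at most five is L$^\natural$-convex on $\mathbf R^n$ if and only if*
$$g(p)=\sum_{0\le i<j\le n}\psi_{ij}(p_i-p_j)\qquad(p_0=0)\tag{2.4}$$
*with univariate convex polynomials $\psi_{ij}$ of degree at most four. This can be tested in polynomial time.*

### 2.3 Quartic M-convex/M$^\natural$-convex Functions

A set $S\subseteq N$ is a *module* of a symmetric matrix $A$ if $a_{ij}=a_{kj}$ for all $i,k\in S$ and $j\in N\setminus S$.

For a laminar family $\mathcal T$, let $\mathcal T^+$ be obtained by adding $N$ and all singletons of $N$. Each $S\in\mathcal T^+$ with $|S|\ge2$ defines a partition $\Pi(S)$ of $V$. Its blocks are $P_0=V\setminus S$ and the maximal members of $\mathcal T^+$ properly contained in $S$. There are at most $n-1$ such partitions, and each has at least three blocks.

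For distinct blocks $P,P'$ of $\Pi(S)$ put
$$r(P,P')=\inf\{Q_x(z)\mid x\in H,\ z\in H_{P\cup P'},\ z(P)=1\},$$
and let $r(P,P)=0$. If these values are finite, we define a matrix $A_S$, indexed by the blocks other than $P_0$, by
$$(A_S)_{PP'}=\tfrac12\{r(P,P_0)+r(P',P_0)-r(P,P')\}.$$

**Theorem 2.5.** *A polynomial $f$ of degree at most five is M$^\natural$-convex on $\mathbf R^n$ if and only if the following three conditions hold.*

(a) *$f$ has the form (1.2), with $A$ symmetric, $\mathcal T$ laminar, $c_S>0$, $s_S\in\mathbf R$ and $\ell$ affine.*

(b) *Every member of $\mathcal T$ is a module of $A$.*

(c) *For every $S\in\mathcal T^+$ with $|S|\ge2$, the values $r(P,P')$ on $\Pi(S)$ are finite and $A_S\in\overline{\mathcal M}^\natural$.*

*The representation in* (a) *is unique.*

For $\mathcal T=\emptyset$, the only matrix in (c) is $A_N=A$. The condition reduces to $A\in\overline{\mathcal M}^\natural$ in many other cases.

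**Corollary 2.6.** *Let $f$ satisfy* (a) *and* (b). *If $A\in\overline{\mathcal M}^\natural$, then $f$ is M$^\natural$-convex. The converse holds if the system $x(S)=s_S$ $(S\in\mathcal T)$ has a solution, and in particular if $f$ has no cubic terms.*

**Corollary 2.7.** *A quartic form is M$^\natural$-convex on $\mathbf R^n$ if and only if it equals $\sum_{S\in\mathcal T}c_Sx(S)^4$ with $\mathcal T$ laminar and all $c_S>0$.*

In general, (c) cannot be replaced by an efficiently testable condition unless P = NP.

**Theorem 2.8.** *M$^\natural$-convexity on $\mathbf R^n$ can be tested in polynomial time for quartic polynomials without cubic terms. For arbitrary quartic polynomials the problem is co-NP-hard.*

## 3 L-convex and M-convex Forms of Higher Degree

We show that the degree bound in Section 2 cannot be raised.

**Theorem 3.1.** *Let $d\ge6$ be a fixed even integer. The following statements hold both for L$^\natural$-convexity and for M$^\natural$-convexity on $\mathbf R^n$.*

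(i) *For each $n\ge2$, the forms of degree $d$ with the property have nonempty interior in the space of all forms of degree $d$.*

(ii) *With $n$ part of the input, it is co-NP-hard to decide whether a form of degree $d$ has the property.*

For $n=2$, the sums (2.4) are annihilated by $\partial_1\partial_2(\partial_1+\partial_2)$, and sums of functions of the $x(S)$ are annihilated by $\partial_1\partial_2(\partial_1-\partial_2)$. By (i), both kinds of representation therefore fail for sextic forms in two variables.

In this section $h_{ij}$ denotes an ordinary second partial derivative of a polynomial $h$ on $\mathbf R^V$. The *norm* of a polynomial is the sum of the absolute values of its coefficients.

Both reductions start from a graph $\Gamma$ with $m$ vertices and adjacency matrix $A_\Gamma$, and an integer $k$ with $1\le k\le m-2$. It is co-NP-hard to decide whether the independence number satisfies $\alpha(\Gamma)\le k$ [5]. For $w\in\mathbf R^m_{\ge0}$ put $|w|=\sum_aw_a$ and
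$$\Phi(w)=\{(2k+1)\,w^{\mathrm T}(I+A_\Gamma)w-2|w|^2\}\,|w|^{(d-6)/2}.$$
By the Motzkin–Straus theorem [9], $w^{\mathrm T}(I+A_\Gamma)w\ge|w|^2/\alpha(\Gamma)$. Hence
$$\Phi(w)\ge|w|^{(d-2)/2}/k\qquad\text{if }\alpha(\Gamma)\le k.\tag{3.1}$$
On the other hand, $\Phi(\chi_J)<0$ for every independent set $J$ of size $k+1$. As in [1], we add large auxiliary terms that enforce all conditions except the one encoding the instance.

### 3.1 L-convex Forms

Call a form on $\mathbf R^V$ *invariant* if it is unchanged by translations along $\mathbf 1$. Put $\omega(p)=\max_ip_i-\min_ip_i$.

**Lemma 3.2.** *Let $h$ be an invariant form of degree $d$ such that $-h_{ij}(p)\ge\omega(p)^{d-2}$ whenever $i\ne j$ and $p_i=p_j$. For a constant $C$ computable from $h$ in polynomial time, the form $G=h+C\sum_{i<j}(p_i-p_j)^d$ satisfies $G_{ij}(p)<0$ whenever $i\ne j$ and $\omega(p)>0$.*

*Proof.* Let $L\ge1$ bound the norms of the second and third partial derivatives of $h$. Put $\sigma=2^{1-d}/L$ and $C=2L\sigma^{2-d}$. We may assume $\min_ip_i=0$ and $\max_ip_i=1$.

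If $|p_i-p_j|\le\sigma$, then replacing $p_j$ by $p_i$ gives a point of $[0,1]^V$ with $\omega\ge1/2$. Hence $-G_{ij}(p)\ge2^{2-d}-L\sigma>0$. Otherwise $-G_{ij}(p)\ge-L+C\sigma^{d-2}>0$. □

*Proof of Theorem 3.1 for L$^\natural$-convexity.* For $i<j$ define
$$\theta^{ij}(p)=-\sum_{l\ne i,j}(p_i-p_l)^3(p_j-p_l)^{d-3}.$$
On the hyperplane $p_i=p_j$ we have
$$-(\theta^{ij})_{ij}=3(d-3)\sum_l(p_i-p_l)^{d-2}\ge(\omega/2)^{d-2}.$$
For any other pair of distinct indices $a,b$, the derivative $(\theta^{ij})_{ab}$ vanishes on $p_a=p_b$, because both exponents are at least three.

(i) Apply Lemma 3.2 to $h=2^{d-2}\sum_{i<j}\theta^{ij}$. The strict inequalities hold on the compact set $\{\min_ip_i=0,\ \max_ip_i=1\}$, so they survive small perturbations of $G$ among invariant forms. By homogeneity and invariance, the perturbed forms are submodular.

(ii) Let $V$ consist of $0$, $1$ and the vertices of $\Gamma$. Put $w_a=(p_a-p_0)^2$ for each vertex $a$, and
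$$h=2^{d-2}k\,(p_1-p_0)^2\Phi(w)+K\sum_{i<j,\ (i,j)\ne(0,1)}\theta^{ij}.$$
Here $K=2^{d-2}(L'+1)$, where $L'$ bounds the norms of the second derivatives of the first term. Construct $G$ by the formulas of Lemma 3.2.

On $p_0=p_1$ we have $-G_{01}=-h_{01}=2^{d-1}k\,\Phi(w)$ and $|w|\ge\omega^2/4$. If $\alpha(\Gamma)\le k$, then (3.1) and the choice of $K$ give the hypothesis of the lemma, so $G$ is submodular. Otherwise $G_{01}(\chi_J)>0$. □

### 3.2 M-convex Forms

Put $\pi_m(x)=\sum_{i\in V}x_i^m$, $\nu=n+1$ and $\Sigma=\{x\in H\mid\max_{i\in V}|x_i|=1\}$.

**Lemma 3.3.** *Let $h$ be a form of degree $d$ on $\mathbf R^V$ that is even in each variable and satisfies $h_{ii}\ge2$ on $\Sigma$ for all $i\in V$. There are constants $\beta$ and $C$, computable from $h$ in polynomial time, with the following property. At every $x\in\Sigma$, the Hessian form of*
$$F=h+\beta\pi_3\pi_{d-3}+C\pi_d$$
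*on $H$ is positive definite, and its dual matrix has negative off-diagonal entries.*

*Proof.* Let $L\ge1$ bound the norms of the $h_{ij}$, and put $\beta=L(2\nu L)^{d-4}$. Let $M\ge1$ bound the norms of the second derivatives of both $\beta\pi_3\pi_{d-3}$ and $h+\beta\pi_3\pi_{d-3}$. Put
$$\sigma=1/(20\nu^2M^2),\qquad C=(M+1/\sigma)\,\sigma^{2-d}.$$
Fix $x\in\Sigma$. Write the matrix $G=(F_{ij}(x))$ as $\Lambda+U$, where $\Lambda=\operatorname{diag}(\lambda_i)$ and $U$ has zero diagonal.

For $i\ne j$, the polynomial $h_{ij}$ is divisible by $x_ix_j$, and
$$(\pi_3\pi_{d-3})_{ij}=3(d-3)(x_i^2x_j^{d-4}+x_i^{d-4}x_j^2)\ge|x_ix_j|^{d-4}.$$
Hence $|u_{ij}|\le M|x_j|$ and $u_{ij}\ge-L|x_ix_j|+\beta|x_ix_j|^{d-4}$. The last expression is nonnegative when $|x_ix_j|\ge1/(2\nu L)$. So in all cases $u_{ij}\ge-1/(2\nu)$.

Since $(\pi_3\pi_{d-3})_{ii}$ is divisible by $x_i$, we have $\lambda_i\ge2-M|x_i|+Cx_i^{d-2}$. This is at least $1$ if $|x_i|\le\sigma$, and at least $1/\sigma$ otherwise. In both cases $\lambda_i\ge1$ and $|x_i|/\lambda_i\le\sigma$.

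The matrix $E=U\Lambda^{-1}$ therefore has absolute row sums at most $1/(20\nu M)$. It is similar to $\Lambda^{-1/2}U\Lambda^{-1/2}$, so $G$ is positive definite. Also, $(I+E)^{-1}-I$ has absolute row sums at most $1/(10\nu M)$. Thus $U'=(I+E)^{-1}U$ and $v=(I+E)^{-1}\mathbf 1$ satisfy
$$|u'_{ij}-u_{ij}|\le\frac1{10\nu},\qquad 0.9\le v_i\le1.1 .$$

We have $G^{-1}=\Lambda^{-1}-\Lambda^{-1}U'\Lambda^{-1}$ and $G^{-1}\mathbf 1=\Lambda^{-1}v$. The dual matrix is $B=G^{-1}-G^{-1}\mathbf 1\mathbf 1^{\mathrm T}G^{-1}/(\mathbf 1^{\mathrm T}G^{-1}\mathbf 1)$. For $i\ne j$ it follows that
$$-\lambda_i\lambda_jb_{ij}=u'_{ij}+\frac{v_iv_j}{\sum_lv_l/\lambda_l}\ge-\frac{0.6}\nu+\frac{0.81}{1.1\,\nu}>0.\qquad\square$$

*Proof of Theorem 3.1 for M$^\natural$-convexity.* (i) Apply Lemma 3.3 to $h=\pi_2^{d/2}$. As $\Sigma$ is compact, the conclusion holds for all forms on $H$ close to $F|_H$. These are M-convex by homogeneity and Propositions 2.1 (ii) and 2.3.

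(ii) Let $N$ consist of two indices $a,a'$ for each vertex $a$ of $\Gamma$. Put $w_a=x_a^2+x_{a'}^2$ and
$$h=k\,n^{d/2-1}x_0^2\,\Phi(w)+K|w|^{d/2}.$$
Here $K=n^{d/2-1}(L'+2)$, where $L'$ bounds the norms of the second derivatives of the first term. Construct $F$ by the formulas of Lemma 3.3.

On $\Sigma$ we have $|w|\ge1/n$. If $\alpha(\Gamma)\le k$, then $h_{00}\ge2$ by (3.1), and $h_{ii}\ge2$ for $i\in N$ by the choice of $K$. So $F|_H$ is M-convex.

Otherwise, let $x_a=1$ and $x_{a'}=-1$ for $a\in J$, and let all other components of $x$ be zero. Choose a vertex $b\notin J$. The divisibility properties in the proof of Lemma 3.3 give
$$Q_x(e_{b0},e_{b'0})=F_{00}(x)=h_{00}(x)<0,$$
which violates (2.2). □

## 4 Quartic L-convex and M-convex Functions over the Integer Lattice

Put $\Delta_if(x)=f(x+\chi_i)-f(x)$. A univariate function is *discretely convex* if its second differences on $\mathbf Z$ are nonnegative.

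### 4.1 L-convex/L$^\natural$-convex Functions

A function $g$ on $\mathbf Z^n$ is L$^\natural$-convex if $\widehat g$ is submodular on $\mathbf Z^V$. The following is proved together with Theorem 2.4 in Section 5.1.

**Theorem 4.1.** *A polynomial of degree at most five is L$^\natural$-convex on $\mathbf Z^n$ if and only if it has the form (2.4) with discretely convex polynomials $\psi_{ij}$ of degree at most four.*

### 4.2 M-convex/M$^\natural$-convex Functions

M$^\natural$-convexity on $\mathbf Z^n$ is defined by (M-EXC) for integer vectors, with $\alpha=1$. By Hirai–Murota [6], a function $f:\mathbf Z^n\to\mathbf R$ is M$^\natural$-convex if and only if the matrix $(\Delta_i\Delta_jf(x))$ satisfies (2.3) at every $x\in\mathbf Z^n$. The next theorem extends their description of the quadratic case.

**Theorem 4.2.** *A polynomial $f$ of degree at most five is M$^\natural$-convex on $\mathbf Z^n$ if and only if $f(x)=\sum_{S\in\mathcal F}\varphi_S(x(S))$ for a laminar family $\mathcal F$ and discretely convex polynomials $\varphi_S$ of degree at most four.*

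*Proof.* The "if" part follows from the criterion above and Proposition 2.2. Suppose that $f$ is M$^\natural$-convex.

Replace $x$ by $\lambda x$ and let the integer $\lambda$ tend to infinity. We find that the Hessian matrix of the top homogeneous part of $f$ satisfies (2.3) on $\mathbf Z^n$, hence on $\mathbf R^n$ by homogeneity and continuity. A nonnegative cubic form is zero, so $\deg f\le4$. By Propositions 2.2 and 2.3, $f_4$ is M$^\natural$-convex on $\mathbf R^n$. Corollary 2.7 gives $f_4=\sum_{S\in\mathcal T}c_Sx(S)^4$.

Let $K_{ij}$ be the subspace on which $x(S)=0$ for all $S\in\mathcal T$ containing $i$ and $j$. It is spanned by its integer points, and $\Delta_i\Delta_jf_4$ is constant on it. The function $\Delta_i\Delta_j(f-f_4)$ is affine, with linear part $\partial_i\partial_jf_3$, and is bounded below on $K_{ij}\cap\mathbf Z^n$. Hence $\partial_i\partial_jf_3$ vanishes on $K_{ij}$. By Lemma 5.3 below,
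$$f(x)=\sum_{S\in\mathcal T}\varphi_S(x(S))+\tfrac12x^{\mathrm T}Ax+\ell(x),$$
where each $\varphi_S$ is a quartic with positive leading coefficient and $\ell$ is affine.

By moving quadratic terms into $A$, we arrange that $\tau_S(t)=\varphi_S(t+2)-2\varphi_S(t+1)+\varphi_S(t)$ has minimum zero on $\mathbf Z$. Then
$$\Delta_i\Delta_jf(x)=a_{ij}+\sum_{S\in\mathcal T:\ i,j\in S}\tau_S(x(S)).$$
Fix $i,j,k$. The members of $\mathcal T$ containing one of $\{i,j\}$, $\{i,k\}$, $\{j,k\}$ intersect pairwise, so they form a chain. Some $x\in\mathbf Z^n$ therefore makes $\tau_S(x(S))$ vanish for all of them. Hence $A$ satisfies (2.3), and $A=\sum_{X\in\mathcal S}\lambda_X\chi_X\chi_X^{\mathrm T}$ with $\mathcal S$ laminar and all $\lambda_X>0$.

Suppose that $S\in\mathcal T$ and $X\in\mathcal S$ are neither disjoint nor nested. Take $i\in S\setminus X$, $j\in X\setminus S$ and $k\in S\cap X$. Every member of $\mathcal T$ or $\mathcal S$ that contains $i$ and $j$ also contains $k$. Thus
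$$\Delta_i\Delta_kf\ge\Delta_i\Delta_jf+\tau_S(x(S)),\qquad\Delta_j\Delta_kf\ge\Delta_i\Delta_jf+\lambda_X .$$
This contradicts (2.3) at a point where $\tau_S(x(S))>0$. So $\mathcal T\cup\mathcal S$ is laminar. We obtain $\mathcal F$ by adding the singletons, which absorb $\ell$. □

**Remark 4.3.** Both theorems fail in degree six for $n=2$. An L$^\natural$-convex form on $\mathbf R^2$ is clearly L$^\natural$-convex on $\mathbf Z^2$. For an M$^\natural$-convex form on $\mathbf R^2$, integrating (2.2) over parallelograms gives $\Delta_i^2f\ge\Delta_1\Delta_2f\ge0$ for $i=1,2$, which is (2.3). A sum of the stated type is annihilated by a product of three difference operators, so a form equal to such a sum on $\mathbf Z^2$ is annihilated by the corresponding operator given after Theorem 3.1. Theorem 3.1 (i) thus provides counterexamples. □

## 5 Proofs

### 5.1 Proofs for Quartic L-convex/L$^\natural$-convex Functions

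We prove Theorems 2.4 and 4.1 together. For distinct $i,j\in V$, put $q_{ij}=-\partial_i\partial_j\widehat g$ in the real case and $q_{ij}=-\Delta_i\Delta_j\widehat g$ in the integer case. L$^\natural$-convexity means that all $q_{ij}$ are nonnegative on $\mathbf R^V$, respectively on $\mathbf Z^V$. This gives the "if" parts.

Suppose that $g$ is L$^\natural$-convex. By scaling, the top homogeneous part of $\widehat g$ has nonpositive mixed second derivatives on $\mathbf R^V$. If its degree is five, these derivatives vanish. But an invariant form of degree at least two whose mixed second derivatives vanish is zero, since the rows of its Hessian matrix sum to zero. Hence $\deg g\le4$.

Let $T$ be the constant symmetric 4-linear form of the fourth derivatives of $\widehat g$. Then $T(\chi_i,\chi_j,w,w)\le0$ for all $i\ne j$ and all $w$. For distinct $i,k$, put $u=\chi_i$, $w=\chi_k$ and $v=\mathbf 1-u-w$. By invariance,
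$$0=T(u,v,w,\mathbf 1)=T(v,w,u,u)+T(u,w,v,v)+T(u,v,w,w).$$
The vectors $u,v,w$ are nonnegative with disjoint supports, so each of the three terms is nonpositive. All three are therefore zero. Expanding $v$ in the last term gives $T(\chi_i,\chi_j,\chi_k,\chi_k)=0$ for distinct $i,j,k$.

Thus $q_{ij}$ is affine in $p_k$ for $k\ne i,j$. Being nonnegative, it does not depend on $p_k$. By invariance, $q_{ij}=\kappa_{ij}(p_i-p_j)$ for a polynomial $\kappa_{ij}$ of degree at most two that is nonnegative on $\mathbf R$, respectively on $\mathbf Z$.

Choose a polynomial $\psi_{ij}$ whose second derivative, respectively central second difference, is $\kappa_{ij}$. The remainder $\widehat g-\sum_{i<j}\psi_{ij}(p_i-p_j)$ is invariant, and its top homogeneous part has vanishing mixed second derivatives. So the remainder is affine and can be absorbed in the $\psi_{0j}$.

To test L$^\natural$-convexity on $\mathbf R^n$, check that each $q_{ij}$ is a nonnegative polynomial of degree at most two in $p_i-p_j$. □

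### 5.2 Proofs for Quartic M-convex/M$^\natural$-convex Functions

#### 5.2.1 Proof of Proposition 2.3

Let $f$ satisfy (M-EXC), and let $z\in H$ and $i\in\operatorname{supp}^+(z)$. Apply (M-EXC) to $x+\varepsilon z$ and $x$, and differentiate at $\alpha=0$. This gives $j\in\operatorname{supp}^-(z)$ with $D_{ij}f(x+\varepsilon z)\ge D_{ij}f(x)$. The same $j$ occurs along a sequence $\varepsilon\downarrow0$, so $Q_x(e_{ij},z)\ge0$. This is (2.1).

Conversely, let all $Q_x$ be M-convex, so that $f$ is convex. The function $f_\varepsilon=f+\varepsilon\sum_{i\in V}x_i^2$ on $H$ is smooth and strongly convex. Its conjugate $g_\varepsilon$ on $\mathbf R^V$ is smooth, and the Hessian matrices of $g_\varepsilon$ are the dual matrices of the Hessian forms of $f_\varepsilon$. By Proposition 2.1 (ii), $g_\varepsilon$ is submodular.

As $\varepsilon\downarrow0$, the functions $g_\varepsilon$ increase to the conjugate $g$ of $f$. So $g$ is closed, proper, convex, submodular and invariant along $\mathbf 1$. By the conjugacy theorem of [12], the conjugate of such a function satisfies (M-EXC) on its effective domain. That conjugate is $f$. □

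#### 5.2.2 Necessity of (a) and (b) in Theorem 2.5

Let $f$ be M$^\natural$-convex of degree at most five. By (2.2), $\partial_i\partial_jf\ge0$ for all $i,j\in N$. The second derivatives of $f_5$ are then nonnegative cubic forms, so $\deg f\le4$.

**Lemma 5.1.** *We have $D_{ij}D_{jk}D_{ki}f=0$ for distinct $i,j,k\in V$.*

*Proof.* Put $u=e_{ij}$, $v=e_{jk}$ and $w=e_{ki}$. By (2.2), the polynomials $D_uD_vf$, $D_vD_wf$ and $D_wD_uf$ are nonpositive. They have degree at most two, so the constants
$$D_w^2D_uD_vf,\qquad D_u^2D_vD_wf,\qquad D_v^2D_wD_uf$$
are nonpositive. Their sum is $D_{u+v+w}D_uD_vD_wf=0$, so each is zero. Thus $D_uD_vf$ is affine and nonpositive on every line in the direction $w$, and hence constant on it. □

**Lemma 5.2.** *Let $n=3$. Then $f=\sum_{\emptyset\ne S\subseteq N}\varphi_S(x(S))$ with polynomials $\varphi_S$ of degree at most four, each having a nonnegative coefficient in degree four. Identify $S$ with the bipartition $S\,|\,V\setminus S$, and write $V=\{i,j,k,l\}$. If the polynomial for $\{i,k\}\,|\,\{j,l\}$ has degree four, then $D_{ik}D_{jl}f=0$, and the polynomials for the other two bipartitions into pairs have degree at most two.*

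*Proof.* Lemma 5.1 gives $\partial_a^2\partial_bf=\partial_a\partial_b^2f$ for $a,b\in N$. Hence, for a multi-index $\mu$ with $|\mu|=m\ge1$, the constant $\partial^\mu f_m$ depends only on $m$ and the support of $\mu$. Now $\partial^\mu x(S)^m$ equals $m!$ if this support lies in $S$, and is zero otherwise. Möbius inversion over the nonempty subsets of $N$ therefore expresses $f_m$ as a linear combination of the $x(S)^m$. This gives the polynomials $\varphi_S$.

Write $t_i$ and $t_{ij}$ for the functions $\varphi_S''(x(S))$ belonging to the bipartitions with a side $\{i\}$ and $\{i,j\}$, respectively. Direct substitution gives
$$Q_x(e_{ik},e_{jk})=t_k+t_{ij},\qquad Q_x(e_{ik},e_{jl})=t_{ij}-t_{il}.\tag{5.1}$$
The first expression is nonnegative, and $x_k$ and $x_i+x_j$ vary independently on $H$. So each of the seven polynomials $\varphi_S''$ is bounded below. Each is therefore constant, or quadratic with positive leading coefficient.

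Suppose that $t_{ik}$ is not constant. Fix $x$ and $\varepsilon>0$, and put $z=\varepsilon e_{jk}+e_{jl}$. Let $Q$ be the Hessian form at $x+\tau e_{ij}$. By (5.1),
$$Q(e_{ik},z)=\varepsilon(t_k+t_{ij})+t_{ij}-t_{il},\qquad Q(e_{il},z)=\varepsilon(t_{ij}-t_{ik})+t_l+t_{ij}.$$
Since $z_i=0$ and $\operatorname{supp}^-(z)=\{k,l\}$, one of these two numbers is nonnegative.

The values $t_k$, $t_l$ and $t_{ij}$ do not depend on $\tau$, while $t_{ik}\to\infty$ as $\tau\to\infty$. So the first number is nonnegative for all large $\tau$. This forces $t_{il}$ to be constant, and letting $\varepsilon\downarrow0$ gives $t_{ij}\ge t_{il}$. Interchanging $j$ and $l$ shows that $t_{ij}$ is constant and $t_{il}\ge t_{ij}$. Now (5.1) gives $D_{ik}D_{jl}f=0$. □

The next lemma is purely algebraic.

**Lemma 5.3.** *Let $\mathcal T$ be laminar and let $h$ be a cubic form on $\mathbf R^n$. Suppose that, for all $i,j\in N$, the linear form $\partial_i\partial_jh$ vanishes on*
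$$K_{ij}=\{x\mid x(S)=0\text{ for all }S\in\mathcal T\text{ with }i,j\in S\}.$$
*Then $h=\sum_{S\in\mathcal T}b_Sx(S)^3$ with unique coefficients $b_S$.*

*Proof.* The form $\partial_i\partial_jh$ is a linear combination of the $x(S)$ with $i,j\in S$. Hence the constants $C_{ijk}=\partial_i\partial_j\partial_kh$ can be written as
$$C_{ijk}=\sum_{S\in\mathcal T:\ i,j,k\in S}b_S^{ij}.\tag{5.2}$$
In particular, $C_{ijk}=0$ if no member contains $i,j,k$.

Say that $(i,j)$ *spans* $S$ if $S$ is the smallest member containing $i$ and $j$, where $i=j$ is allowed. Every $S\in\mathcal T$ has a spanning pair: take $i=j$ outside all smaller members if possible, and otherwise take $i,j$ in different maximal smaller members. If $(i,j)$ spans $S$, then by (5.2) the number $C_{ijk}$ has the same value $\gamma(i,j)$ for all $k\in S$.

If $S$ is the smallest member containing $i,j,k$, then $(i,k)$ or $(j,k)$ spans $S$. Otherwise both pairs would lie in smaller members, and these would be nested because they share $k$.

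Let $(i,j)$ and $(k,l)$ both span $S$. By the last observation we may assume that $(i,k)$ spans $S$. The symmetry of $C$ then gives
$$\gamma(i,j)=C_{ijk}=\gamma(i,k)=C_{ikl}=\gamma(k,l).$$
Denote this common value by $\gamma_S$. By the same observation, $C_{ijk}=\gamma_S$ whenever $S$ is the smallest member containing $i,j,k$. So $h=\sum_Sb_Sx(S)^3$ is equivalent to the triangular system $6\sum_{T\in\mathcal T,\,T\supseteq S}b_T=\gamma_S$ $(S\in\mathcal T)$, which has a unique solution. □

We now treat $f_4$, $f_3$ and $A$ in turn.

**[The quartic part]** In this step we may assume $n\ge3$. Indeed, adding a variable on which $f$ does not depend preserves M$^\natural$-convexity, by Proposition 2.3 and [11, Theorem 2.17].

Let $M$ be the unique quadratic form on $H$ with $M(e_{ij})=f_4(e_{ij})$ for all $i,j\in V$. Let $W\subseteq V$ have four elements. The restriction of $f$ to $H_W$ satisfies (M-EXC), so Lemma 5.2 applies with any element of $W$ in the role of $0$. It shows that $f_4=\sum_Sc_S^Wx(S)^4$ on $H_W$, with nonnegative coefficients supported on a laminar family. Since $e_{ij}(S)\in\{0,\pm1\}$, we also have $M=\sum_Sc_S^Wx(S)^2$ on $H_W$.

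Taking $W\supseteq\{0,i,j,k\}$, we see that $M$ satisfies (2.3). Hence $M=\sum_{S\in\mathcal T}c_Sx(S)^2$ with $\mathcal T$ laminar and all $c_S>0$. By the uniqueness in Proposition 2.2, the coefficients $c_S^W$ are those obtained by restricting this sum to $H_W$. Therefore the form
$$R=f_4-\sum_{S\in\mathcal T}c_Sx(S)^4$$
vanishes on every $H_W$ with $|W|=4$.

The sets $W\ni0$ show that $R$ has no monomial involving fewer than four of the variables $x_1,\dots,x_n$. The coefficient of $x_ix_jx_kx_l$ in $R$ then equals $R(\chi_i+\chi_j-\chi_k-\chi_l)$, which is zero. Thus $R=0$.

**[The cubic part]** On $K_{ij}$, the polynomial $\partial_i\partial_jf$ is affine and nonnegative. Its linear part $\partial_i\partial_jf_3$ therefore vanishes there, and Lemma 5.3 gives $f_3=\sum_{S\in\mathcal T}b_Sx(S)^3$. Putting $s_S=-b_S/(4c_S)$, we obtain (a).

In any representation (a), the family $\mathcal T$ and the $c_S$ are determined by $M$, and the $s_S$ are determined by Lemma 5.3. This proves uniqueness.

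**[Modules]** Let $S\in\mathcal T$, let $i,k\in S$ be distinct, and let $j\in N\setminus S$. On $H_W$ with $W=\{0,i,j,k\}$, the bipartition $\{i,k\}\,|\,\{j,0\}$ has a positive quartic coefficient. By Lemma 5.2, $D_{ik}D_{j0}f=0$ on $H_W$.

A member $T\in\mathcal T$ containing exactly one of $i,k$ lies in $S$ and so misses $j$. Hence $D_{ik}D_{j0}$ annihilates every fourth power in (1.2). It follows that $a_{ij}-a_{kj}=0$, which is (b). □

#### 5.2.3 Decomposition of the Hessian Forms

Assume (a) and (b). For $t=(t_T)_{T\in\mathcal T^+}\ge0$ put
$$A_t(z)=A(z)+\sum_{T\in\mathcal T^+}t_Tz(T)^2 .$$
Then $Q_x=A_{t(x)}$, where $t_T(x)=12c_T(x(T)-s_T)^2$ for $T\in\mathcal T$, and $t_T(x)=0$ otherwise.

Join each member of $\mathcal T^+\setminus\{N\}$ to the smallest member properly containing it, and join $N$ to $\{0\}$. This gives a tree whose leaves correspond to the elements of $V$. Call the members of $\mathcal T^+$ and their complements in $V$ *sides*. They are the sets of leaves cut off by single edges, and $\Pi(S)$ consists of the sides around the node $S$. By (b), every side $P$ satisfies
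$$A_t(u,w)=0\qquad(u\in H_P,\ w\in H_{V\setminus P}).\tag{5.3}$$

Fix $\Pi=\Pi(S)$. For $y\in\mathbf R^\Pi$ with sum zero, define
$$A_t^\Pi(y)=\inf\{A_t(z)\mid z\in H,\ z(P)=y_P\ (P\in\Pi)\}.$$
For each block $P$ choose $j_P\in P$ and $k_P\notin P$, and put $\bar y=\sum_Py_P\chi_{j_P}$. The admissible vectors are $z=\bar y+\sum_Pu_P$ with $u_P\in H_P$.

For each $T\in\mathcal T^+$, exactly one of $T$ and $V\setminus T$ lies in a block; call it $\widetilde T$. By (5.3), we have $A_t(z)=A(\bar y)+\sum_PF_P(y_P,u_P)$, where
$$F_P(\eta,u)=2\eta A(e_{j_Pk_P},u)+A(u)+\sum_{T:\ \widetilde T\subseteq P}t_T\,\{(\eta\chi_{j_P}+u)(\widetilde T)\}^2 .$$
Put $\rho_P(t)=\inf_{u\in H_P}F_P(1,u)$. This is nondecreasing in $t$ and depends only on the $t_T$ with $\widetilde T\subseteq P$.

If $\rho_P(t)$ is finite, then $\inf_uF_P(\eta,u)=\rho_P(t)\eta^2$ for every $\eta$, the case $\eta=0$ following by continuity. So, when all $\rho_P(t)$ are finite,
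$$A_t^\Pi(y)=A(\bar y)+\sum_{P\in\Pi}\rho_P(t)\,y_P^2.\tag{5.4}$$
They are finite whenever $A_t$ is positive semidefinite.

The product formula (5.5) below is a weighted version of the defining property of a split of a graph, in the sense of Cunningham [4].

**Lemma 5.4.** *The form $A_t$ is M-convex if and only if, for each partition $\Pi=\Pi(S)$, all $\rho_P(t)$ are finite and $A_t^\Pi$ is M-convex.*

*Proof.* Either condition implies that $A_t$ is positive semidefinite, so we assume this.

[Case 1: $A_t$ is positive definite] Let $B$ be the dual matrix, and put $c(X,Y)=-\chi_X^{\mathrm T}B\chi_Y$. The conjugate of $\frac12A_t^\Pi$ at $q$ equals the conjugate of $\frac12A_t$ at $\sum_Pq_P\chi_P$. By Proposition 2.1 (ii), $A_t^\Pi$ is therefore M-convex if and only if $c(P,P')\ge0$ for all distinct blocks of $\Pi$. This proves the "only if" part.

Let $P$ be a side and $\bar P=V\setminus P$. Then $c(P,\bar P)=\chi_P^{\mathrm T}B\chi_P>0$. We claim that
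$$c(P,\bar P)\,c(X,Y)=c(X,\bar P)\,c(P,Y)\qquad(X\subseteq P,\ Y\subseteq\bar P).\tag{5.5}$$
Put $p=c(P,\bar P)\chi_Y-c(P,Y)\chi_{\bar P}$ and $z=Bp$. Then $z(P)=0$, so $z=u+w$ with $u\in H_P$ and $w\in H_{\bar P}$. By (5.3), $A_t(u)=A_t(z,u)=p^{\mathrm T}u=0$. Hence $u=0$, and $z(X)=0$ is (5.5).

Now suppose that all $A_t^\Pi$ are M-convex. We show $c(X,Y)\ge0$ for disjoint sides $X,Y$ by induction on $|V\setminus(X\cup Y)|$. If $X$ and $Y$ are cut off by the same edge, then $Y=\bar X$. If they are cut off by adjacent edges, they are blocks of one partition $\Pi$. In both cases the inequality is known. Otherwise an edge between the two gives a side $P$ with $X\subsetneq P$ and $Y\subsetneq\bar P$, and we use (5.5) and the induction hypothesis. Taking singletons for $X$ and $Y$ gives $b_{ij}\le0$ for all $i\ne j$.

[Case 2: the general case] Increase $t_T$ by $\varepsilon$ for $T=N$ and for all singletons $T$, and call the result $t^\varepsilon$. Then $A_{t^\varepsilon}=A_t+\varepsilon\sum_{i\in V}z_i^2$ is positive definite. By (5.4), $A_{t^\varepsilon}^\Pi-A_t^\Pi$ is a nonnegative diagonal form. It tends to zero as $\varepsilon\downarrow0$, as we see by interchanging the infima over $\varepsilon$ and $z$.

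Hence $A_t$ is M-convex if and only if all $A_{t^\varepsilon}$ are, and likewise for $A_t^\Pi$. Case 1 now applies. □

#### 5.2.4 Completion of the Proof of Theorem 2.5

Assume (a) and (b). We show that M$^\natural$-convexity is then equivalent to (c).

Fix $\Pi=\Pi(S)$ and put $\rho_P^*=\inf_x\rho_P(t(x))$. The value $\rho_P(t(x))$ depends only on the restriction of $x$ to $P$. The restrictions of $x\in H$ to all blocks but one can be prescribed independently. Since $|\Pi|\ge3$, it follows that
$$r(P,P')=A(e_{j_Pj_{P'}})+\rho_P^*+\rho_{P'}^*\qquad(P\ne P').$$
So (c) holds at $S$ if and only if all $\rho_P^*$ are finite and the form
$$Q^*(y)=A(\bar y)+\sum_P\rho_P^*\,y_P^2$$
is M-convex. Indeed, $A_S$ is the matrix of $Q^*$ in the coordinates $y_P$, $P\ne P_0$.

["if" part] By (5.4), $A_{t(x)}^\Pi$ is $Q^*$ plus a nonnegative diagonal form, so it is M-convex. Lemma 5.4 and Proposition 2.3 show that $f$ is M$^\natural$-convex.

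["only if" part] By Lemma 5.4, every $A_{t(x)}^\Pi$ is M-convex. For distinct blocks $P,P',P''$, inequality (2.2) reads
$$A(e_{j_{P'}j_P},e_{j_{P''}j_P})+\rho_P(t(x))\ge0.$$
Hence $\rho_P^*$ is finite and
$$Q^*(e_{PP'},e_{PP''})\ge0.\tag{5.6}$$
Inequality (5.6) also holds for $P'=P''$, because $Q^*(e_{PP'})=Q^*(e_{PP'},e_{PZ})+Q^*(e_{P'P},e_{P'Z})$ for any third block $Z$.

We verify (2.1) for $Q^*$, a vector $y$ and a block $P\in\operatorname{supp}^+(y)$. If $y_{P'}<0$ for all $P'\ne P$, then $y=\sum_{P'\ne P}|y_{P'}|e_{PP'}$, and (5.6) suffices.

Otherwise $y_Z\ge0$ for some block $Z\ne P$. For $P'\in\operatorname{supp}^-(y)$, the number $A_{t(x)}^\Pi(e_{PP'},y)$ involves only $\rho_P$ and $\rho_{P'}$, and not $\rho_Z$. Choose a sequence of points $x$ along which $\rho_Y(t(x))\to\rho_Y^*$ for every block $Y\ne Z$. Passing to the limit in (2.1) for $A_{t(x)}^\Pi$ gives the required inequality for $Q^*$. □

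#### 5.2.5 Proofs of Corollaries 2.6 and 2.7

Let $A\in\overline{\mathcal M}^\natural$. By Lemma 5.4, every $A_0^\Pi$ is M-convex. By (5.4) and the monotonicity of $\rho_P$, so is every $A_t^\Pi$ with $t\ge0$. Hence all $Q_x$ are M-convex, and $f$ is M$^\natural$-convex.

Conversely, if $x(S)=s_S$ for all $S\in\mathcal T$, then $Q_x=A$, so M$^\natural$-convexity of $f$ implies $A\in\overline{\mathcal M}^\natural$. If $f_3=0$, then all $s_S$ vanish by the uniqueness in Lemma 5.3, and we may take $x=\mathbf 0$. This proves Corollary 2.6.

For a quartic form, (a) forces $s_S=0$, $A=O$ and $\ell=0$. Since every set is a module of $O\in\overline{\mathcal M}^\natural$, Corollary 2.7 follows. □

#### 5.2.6 Proof of Theorem 2.8

Suppose that $f_3=0$. Compute the form $M$ of Section 5.2.2, check (2.3), and obtain $\mathcal T$ and the $c_S$ from Proposition 2.2. Then check that $f_4=\sum_Sc_Sx(S)^4$ and that (b) holds. By Corollary 2.6, it remains to test $A\in\overline{\mathcal M}^\natural$. Delete the zero rows of $A$ and all repetitions of a row, together with the corresponding columns. By [11, Theorems 2.14 and 2.17], $A\in\overline{\mathcal M}^\natural$ if and only if the remaining matrix is empty or has an inverse satisfying (1.1). All of this takes polynomial time.

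For the hardness we use the NP-complete subset sum problem [5]. Given positive integers $w_0,w_1,\dots,w_m$ with $m\ge2$, it asks whether a subfamily of $w_1,\dots,w_m$ sums to $w_0$. Put
$$\delta=\frac1{2m},\quad\theta=\frac{\delta^2}{\max_kw_k^2},\quad\eta=\frac\theta{12m},\quad K=\frac8{\eta^3},\quad R_0=\frac{2(1+2\eta)}m,\quad\alpha=4-R_0>2.$$
Let $N=\{1,2\}\cup U$, where $U$ is the union of disjoint pairs $S_k=\{u_k,v_k\}$, $k=1,\dots,m$. Define
$$A(x)=4x_1^2+4x_2^2+2x_1x_2+4(x_1+x_2)x(U)+\alpha x(U)^2+2\sum_{i\in U}x_i^2,$$
$$f(x)=\frac12A(x)+\frac1{12}\Big\{(x(U)-w_0)^4+\sum_{k=1}^m\frac{(x(S_k)-w_k)^4}{w_k^2}+K\sum_{i\in U}x_i^4\Big\}.$$
Conditions (a) and (b) hold. With $\xi_k=x(S_k)$, put
$$R_k(x)=\Big(\frac{\xi_k}{w_k}-1\Big)^2+\Big(\sum_{i\in S_k}\frac1{2+Kx_i^2}\Big)^{-1},\qquad R(x)=(x(U)-w_0)^2+\Big(\sum_{k=1}^m\frac1{R_k(x)}\Big)^{-1}.$$

We apply Lemma 5.4 to $Q_x$. The minimum over $z_1,z_2$ of the terms containing them is $-\frac85z(U)^2$. Since $\alpha>8/5$, the forms belonging to $\Pi(U)$ and to the $\Pi(S_k)$ are nonnegative diagonal forms. The form belonging to $\Pi(N)$ has the matrix
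$$\begin{bmatrix}4&1&2\\1&4&2\\2&2&\gamma\end{bmatrix},\qquad\gamma=\alpha+R(x).$$
Its determinant is $15\gamma-24>0$, and the $(1,2)$ entry of its adjugate is $4-\gamma$. For $\gamma=4$, the adjugate has the rows $(12,0,-6)$, $(0,12,-6)$, $(-6,-6,15)$ and satisfies (1.1). Increasing $\gamma$ adds a nonnegative diagonal form. So the matrix lies in $\overline{\mathcal M}^\natural$ exactly when $\gamma\ge4$. Hence $f$ is M$^\natural$-convex if and only if $R(x)\ge R_0$ for all $x$.

Suppose that $\sum_{k\in J}w_k=w_0$. Set $x_{u_k}=w_k$ for $k\in J$, and set all other variables to zero. Then $R_k(x)\le2$ for all $k\ge1$, so $R(x)\le2/m<R_0$.

Suppose now that there is no such $J$, and put $b=2-2\eta$. If $|\xi_k|\le\eta$, then $R_k\ge(1-\eta)^2+1\ge b$. If $|\xi_k|>\eta$, then $Kx_i^2\ge2/\eta$ for some $i\in S_k$, so
$$R_k\ge(\xi_k/w_k-1)^2+\frac2{1+\eta}\ge(\xi_k/w_k-1)^2+b .$$
There are two cases.

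* Every $\xi_k$ is within $\delta$ of $0$ or $w_k$. Then $|x(U)-w_0|\ge1/2$, and $R\ge\frac14+\frac bm\ge R_0$.
* Some $\xi_k$ is farther than $\delta\ge\eta$ from both. Then $R_k\ge b+\theta$, so $1/R_k\le(1-\theta/3)/b$. Hence
$$R\ge\frac b{m-\theta/3}=\frac2m\cdot\frac{1-\eta}{1-4\eta}\ge R_0 .$$

Thus $f$ is M$^\natural$-convex if and only if the subset sum instance has no solution. □
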